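\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bX}{\bm{X}}
\DeclareMathOperator{\tr}{tr}

\title{Consistency of MAP Inference on Random Dot Product Graphs\\ via a Single Feasible Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the consistency theorem of Wu, Palmer, and DeFord, which bounds the Kullback--Leibler error of the trace-regularized likelihood estimate for a random dot product graph. The original proof uses symmetrization, a modified contraction principle, and a bound on the norm of a random matrix. Ours differentiates the objective in one feasible direction and applies Markov's inequality. It gives the theorem with an explicit constant, improves the first term of the bound by a factor of order $\sqrt n/\log n$, and does not need the edges to be independent. A second feasible direction gives asymptotic consistency, for every regularization parameter, whenever the expected number of edges is $o(n^2/\log n)$.
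\end{abstract}

\noindent\textbf{Key words.} random dot product graph, maximum a posteriori, trace regularization, consistency

\smallskip
\noindent\textbf{AMS subject classifications.} 62F12, 62F15, 90C22, 05C80

\section{Introduction}

A common way to summarize a network is to assign a vector to each node, so that nodes with similar vectors tend to be linked. The \emph{random dot product graph} (RDPG) \cite{young} turns this idea into a statistical model: the probability of an edge is the inner product of the vectors at its endpoints. Fitting the model amounts to estimating a positive semidefinite (PSD) matrix of probabilities from one observed graph.

Wu, Palmer, and DeFord \cite{wpd} proposed a maximum \emph{a posteriori} (MAP) estimate of this matrix, which maximizes the log-likelihood minus a multiple of the trace. Their main statistical result bounds its Kullback--Leibler (KL) error by methods from the theory of empirical processes.

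In this paper, we obtain the same bound by comparing the number of edges with the trace. The KL error is at most $\log n$ per expected edge, plus a term proportional to the trace of the estimate. If the regularization is strong, the penalty term already present in the bound pays for the edges. If it is weak, the estimate cannot have small trace unless the graph has few edges. These two cases make up the whole proof.

\subsection{Preliminaries}

Let $n\ge 2$, and let $\bP$ be an $n\times n$ PSD matrix whose off-diagonal entries lie in $[0,1]$. The observed graph has a symmetric adjacency matrix $\bA$ with zero diagonal, whose entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $P_{ij}$. Its number of edges is $m$, and $M:=\EE[m]$. Sums over $i\ne j$, over adjacent pairs $i\sim j$, and over distinct nonadjacent pairs $i\not\sim j$ all run over \emph{ordered} pairs. Thus $\sum_{i\ne j}A_{ij}=2m$ and $\sum_{i\ne j}P_{ij}=2M$. Logarithms are natural, $0\log 0=0$, and $\bJ$ is the all-ones matrix.

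The log-likelihood, the entropy, and the KL divergence are
\begin{align*}
L_{\bA}(\bX)&:=\sum_{i\sim j}\log X_{ij}+\sum_{i\not\sim j}\log(1-X_{ij}),\\
H[\bP]&:=-\sum_{i\ne j}\big[P_{ij}\log P_{ij}+(1-P_{ij})\log(1-P_{ij})\big],\\
D(\bP\parallel\bX)&:=\frac1{n(n-1)}\sum_{i\ne j}\Big[P_{ij}\log\frac{P_{ij}}{X_{ij}}+(1-P_{ij})\log\frac{1-P_{ij}}{1-X_{ij}}\Big].
\end{align*}
Note that $L_{\bA}\le 0$. If $\bX$ is PSD, its $2\times2$ principal minors are nonnegative, so
\begin{equation}\label{eq:psd}
X_{ij}\le\sqrt{X_{ii}X_{jj}}\le\frac{X_{ii}+X_{jj}}2,
\qquad\text{and hence}\qquad
\sum_{i\ne j}X_{ij}\le(n-1)\tr\bX .
\end{equation}

\subsection{Regularization and MAP estimate}

Fix a regularization parameter $C\ge0$. The consistency theorem concerns the program
\begin{equation}\tag{REG-MOD}\label{prob:mod}
\max_{\bX\in\cF}\ L_{\bA}(\bX)-C\tr\bX,
\qquad
\cF:=\Big\{\bX\succeq0:\ \tfrac1n\le X_{ij}\le1-\tfrac1n\ \text{ for all } i\ne j\Big\}.
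\end{equation}
For each graph we fix an arbitrary optimal solution $\bP^*$. Expectations are taken over $\bA$.

\subsection{Related work}

The closest earlier work is \cite{wpd}, and we know of no other proof of its consistency theorem. That proof adapts the analysis of one-bit matrix completion by Davenport et al.\ \cite{davenport}. It controls the centered log-likelihood uniformly over a trace ball, using symmetrization, the contraction principle \cite{ledoux}, and Seginer's bound on the expected norm of a random matrix \cite{seginer}. Two steps are delicate: the radius of the ball depends on the observed graph, and the logarithm does not satisfy the usual hypotheses of the contraction principle. Neither issue arises here, since we make no uniform deviation estimate.

Other likelihood-based estimators for RDPGs include the one-step procedure of Xie and Xu \cite{xie} and, for a logistic link, the estimator of Dalavai and Chandna \cite{dalavai}. Spectral methods are surveyed in \cite{athreya}. These works study estimators different from \eqref{prob:mod}.

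We keep several simple ideas from \cite{wpd}. Inequality \eqref{eq:psd} appears in its Appendix~C, and the standard comparison of the objective at $\bP^*$ and at $\bP$ is also its starting point. Our rescaling of latent vectors is a primal counterpart of its use of complementary slackness. That method gives a lower bound on the trace in \cite[Corollary~3.2]{wpd}, for the unmodified program and $C>n$. No result of these papers is assumed below.

\subsection{Main contributions}

After recording the first-order optimality condition in Section~\ref{sec:opt}, we use it to show that $2m\le(C+4n)\tr\bP^*$ for every graph (Proposition~\ref{prop:lower}). Together with an entrywise estimate (Lemma~\ref{lem:entry}), this proves a stronger form of the consistency theorem (Theorem~\ref{thm:main}).

The rest of the paper is not needed for that proof. In Section~\ref{sec:asym} we recover the asymptotic consistency statement of \cite{wpd} under weaker hypotheses. In Appendix~\ref{app:lik} we show that the other theorem of that paper, on the likelihood of the unmodified estimate, can also be proved without a dual program.

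\section{Primal optimality condition}\label{sec:opt}

The objective cannot increase when we move away from $\bP^*$ inside $\cF$. We use this in the following form.

\begin{lemma}\label{lem:opt}
If $\bP^*+\varepsilon\bB\in\cF$ for all sufficiently small $\varepsilon>0$, then
\[
\sum_{i\sim j}\frac{B_{ij}}{P^*_{ij}}\le\sum_{i\not\sim j}\frac{B_{ij}}{1-P^*_{ij}}+C\tr\bB .
\]
\end{lemma}

\begin{proof}
The left side minus the right side is the derivative at $\varepsilon=0$ of the objective at $\bP^*+\varepsilon\bB$. By optimality it is nonpositive.
\end{proof}

\section{Main results}\label{sec:main}

We begin with a lower bound on the trace. If the graph had many edges and $\bP^*$ had small trace, then scaling $\bP^*$ up would improve the objective. To respect the constraint $X_{ij}\le1-1/n$, we scale only the block belonging to the short latent vectors.

\begin{proposition}\label{prop:lower}
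For every graph and every $C\ge0$, we have $2m\le(C+4n)\tr\bP^*$.
\end{proposition}

\begin{proof}
Let $S=\{i:P^*_{ii}<1/2\}$, and let $\bB$ agree with $\bP^*$ on $S\times S$ and vanish elsewhere. Then $\bB$ is PSD with nonnegative entries, and $\tr\bB\le\tr\bP^*$. For distinct $i,j\in S$, \eqref{eq:psd} gives $P^*_{ij}<1/2\le1-1/n$. Hence $\bP^*+\varepsilon\bB\in\cF$ for small $\varepsilon>0$. For the same pairs,
\[
\frac{P^*_{ij}}{1-P^*_{ij}}\le2P^*_{ij}\le P^*_{ii}+P^*_{jj}.
\]
Lemma~\ref{lem:opt} therefore gives
\[
\sum_{\substack{i,j\in S\\ i\ne j}}A_{ij}\le\sum_{\substack{i,j\in S\\ i\ne j}}(P^*_{ii}+P^*_{jj})+C\tr\bP^* .
\]
Every other pair has an index outside $S$, and so satisfies $A_{ij}\le1\le2(P^*_{ii}+P^*_{jj})$. Adding these inequalities,
\[
2m\le2\sum_{i\ne j}(P^*_{ii}+P^*_{jj})+C\tr\bP^*=\big(4(n-1)+C\big)\tr\bP^* .\qedhere
\]
\end{proof}

\subsection{Consistency guarantees}

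The constraints of \eqref{prob:mod} let us bound the divergence one entry at a time.

\begin{lemma}\label{lem:entry}
For every $\bX\in\cF$,
\[
n(n-1)D(\bP\parallel\bX)+H[\bP]\le2M\log n+\frac{n\log n}{n-1}\sum_{i\ne j}X_{ij}.
\]
\end{lemma}

\begin{proof}
The left side equals $\sum_{i\ne j}\big[-P_{ij}\log X_{ij}-(1-P_{ij})\log(1-X_{ij})\big]$. We have $-\log X_{ij}\le\log n$ and $1-P_{ij}\le 1$. Finally, on $[0,1-1/n]$ the convex function $-\log(1-x)$ lies below its chord $\frac{n\log n}{n-1}\,x$.
\end{proof}

We can now prove the main theorem. Inequality \eqref{eq:wpd} is the consistency theorem of \cite[Section~3.3]{wpd}, with the value $14$ for its unspecified absolute constant.

\begin{theorem}\label{thm:main}
Suppose that $\bP\in\cF$ and $C\ge0$. For every realization of $\bA$,
\begin{equation}\label{eq:sure}
\begin{split}
D(\bP\parallel\bP^*)\le{}&\frac{\log n}{n-1}\Big((\log n+4)\,\EE[\tr\bP^*]+2\tr\bP^*\Big)\\
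&+\frac{C\tr\bP-C\tr\bP^*}{n(n-1)}-\frac{L_{\bA}(\bP)+H[\bP]}{n(n-1)}.
\end{split}
\end{equation}
Consequently, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:wpd}
D(\bP\parallel\bP^*)\le\frac{14\,\EE[\tr\bP^*]\log n}{\delta\sqrt n}
+\frac{C\tr\bP-C\tr\bP^*}{n(n-1)}-\frac{L_{\bA}(\bP)+H[\bP]}{n(n-1)}.
\end{equation}
\end{theorem}

\begin{proof}
Write $t=\tr\bP^*$, $\lambda=n\log n$, and $R=C(\tr\bP-t)-L_{\bA}(\bP)$. Since $\bP$ is feasible and $\bP^*$ is optimal, $R\ge-L_{\bA}(\bP^*)\ge0$. By Lemma~\ref{lem:entry} and \eqref{eq:psd},
\[
n(n-1)D(\bP\parallel\bP^*)+H[\bP]\le2M\log n+\lambda t .
\]
We bound $2M\log n$ according to the size of $C$.
\begin{itemize}
\item If $C\ge\lambda$, then $R\ge(\lambda/C)R\ge\lambda(\tr\bP-t)$, because $L_{\bA}(\bP)\le0$. With \eqref{eq:psd}, this gives
\[
2M\log n\le\lambda\tr\bP\le R+\lambda t .
\]
\item If $C<\lambda$, then taking expectations in Proposition~\ref{prop:lower} gives
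\[
2M\log n\le(\lambda+4n)\,\EE[t]\log n=\lambda(\log n+4)\,\EE[t].
\]
\end{itemize}
Since $R$ and $t$ are nonnegative, in both cases
\[
n(n-1)D(\bP\parallel\bP^*)+H[\bP]\le R+\lambda\big((\log n+4)\,\EE[t]+2t\big),
\]
which is \eqref{eq:sure}.

By Markov's inequality, $t\le\EE[t]/\delta$ with probability at least $1-\delta$. On that event the first term on the right of \eqref{eq:sure} is at most
\begin{equation}\label{eq:better}
\frac{\log n+6}{n-1}\cdot\frac{\EE[t]\log n}{\delta}.
\end{equation}
Since $\log n+6\le7\sqrt n$ and $n-1\ge n/2$, inequality \eqref{eq:wpd} follows.
\end{proof}

\begin{remark}\label{rem:H}
The formula for $H[\bP]$ displayed in \cite{wpd} omits the terms $-(1-P_{ij})\log(1-P_{ij})$, although the proofs there use $H[\bP]=-\EE[L_{\bA}(\bP)]$, which is our definition. Omitting these nonnegative terms only increases the right side of \eqref{eq:wpd}. The theorem therefore holds under either reading.
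\end{remark}

\begin{remark}
Stopping at \eqref{eq:better} replaces the rate $\log n/\sqrt n$ in \eqref{eq:wpd} by $O(\log^2 n/n)$. Also, the only property of the distribution of $\bA$ that we used is $\EE[2m]=\sum_{i\ne j}P_{ij}$, so the edges may be arbitrarily dependent.
\end{remark}

\subsection{Asymptotic consistency}\label{sec:asym}

To deduce that $D(\bP\parallel\bP^*)\to0$, Wu, Palmer, and DeFord bound $\tr\bP^*$ from above by duality. Their bound involves a statistic $Z(\bP^*)$ that counts active and inactive constraints. They then tune $C$ and assume that
\[
\EE[Z(\bP^*)]=O(n^{3/2}/\log n),\qquad \tr\bP=O(M/n),\qquad M=o\big(n^{7/4}/\sqrt{\log n}\big).
\]
We replace their trace bound by one that does not involve $Z$, obtained by moving $\bP^*$ toward a constant matrix.

\begin{proposition}\label{prop:upper}
For every graph and every $C\ge0$,
\[
C(\tr\bP^*-1)\le2m\qquad\text{and}\qquad\sum_{i\ne j}P^*_{ij}\le4m+n-1 .
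\]
\end{proposition}

\begin{proof}
The set $\cF$ is convex and contains $\bJ/n$, so Lemma~\ref{lem:opt} applies to $\bB=\bJ/n-\bP^*$. For $i\ne j$ we have $B_{ij}/P^*_{ij}\ge-1$ and $-B_{ij}/(1-P^*_{ij})\ge P^*_{ij}-1/n\ge0$. Hence
\[
C(\tr\bP^*-1)+\sum_{i\not\sim j}\Big(P^*_{ij}-\frac1n\Big)\le2m .
\]
By \eqref{eq:psd} and feasibility, $\tr\bP^*\ge1$. Both terms on the left are thus nonnegative, and each is at most $2m$. The second claim follows on adding $\sum_{i\sim j}(P^*_{ij}-1/n)\le2m$.
\end{proof}

For $C>0$, we may thus substitute $\EE[\tr\bP^*]\le1+2M/C$ in Theorem~\ref{thm:main}. The second inequality gives asymptotic consistency directly.

\begin{corollary}\label{cor:asym}
If $\bP\in\cF$, then for every $C\ge0$,
\[
\EE\big[D(\bP\parallel\bP^*)\big]\le\frac{14M\log n}{n(n-1)} .
\]
In particular, if $M=o(n^2/\log n)$, then $D(\bP\parallel\bP^*)\to0$ in probability, for any sequence of parameters $C$.
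\end{corollary}

\begin{proof}
Since $\bP\in\cF$, we have $n-1\le2M$. Proposition~\ref{prop:upper} then gives $\EE\big[\sum_{i\ne j}P^*_{ij}\big]\le6M$. Insert this in Lemma~\ref{lem:entry}, using $H[\bP]\ge0$ and $n/(n-1)\le2$. As $D\ge0$, the last claim follows from Markov's inequality.
\end{proof}

\section{Conclusions}

The consistency bound for the MAP estimate follows from an entrywise estimate and one lower bound on the trace. The proof also shows a limit of the asymptotic guarantee. For $\bP\in\cF$, Lemma~\ref{lem:entry} gives $D(\bP\parallel\bJ/n)\le6M\log n/(n(n-1))$, so in the regime of Corollary~\ref{cor:asym} the constant matrix is consistent too. A guarantee that $\bP^*$ recovers latent geometry would have to make the error small relative to the edge density. We have not addressed that question.

\appendix
\section{Proof of the likelihood bounds}\label{app:lik}

Here $\bP^*$ solves the unmodified program, in which the interval $[1/n,1-1/n]$ in \eqref{prob:mod} is replaced by $[0,1]$. Let $d_i$ be the degree of node $i$. The following is the theorem of \cite[Section~3.2]{wpd}, with $H[\bP]$ read as the full entropy (see Remark~\ref{rem:H}). We keep the signless Laplacian used there as a test point, and replace the dual certificate by a rescaling. The moment calculation follows Zhao \cite{zhao}.

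\begin{theorem}
Let $C\ge1$ and $\eta>0$. Then $L_{\bA}(\bP)-L_{\bA}(\bP^*)\le C\tr\bP-C\tr\bP^*$. Moreover, with probability at least $1-2\exp\big(-\eta^2/(8n(n-1)+4\eta)\big)$,
\[
-\eta-\sum_id_i\log d_i\le L_{\bA}(\bP)-L_{\bA}(\bP^*)+H[\bP]-2m\log C\le\eta+2m .
\]
\end{theorem}

\begin{proof}
The first claim holds because $\bP$ is feasible. Let $e_1,\dots,e_n$ be the standard basis. The matrix $C^{-1}\sum_{i<j}A_{ij}(e_i+e_j)(e_i+e_j)^\top$ is also feasible, with objective value $-2m\log C-2m$. This value is thus a lower bound for $L_{\bA}(\bP^*)$.

Next, multiply row $i$ and column $i$ of $\bP^*$ by $r\in(0,1)$. The matrix stays feasible and no nonedge term decreases, so optimality gives $2d_i\log r+C(1-r^2)P^*_{ii}\le0$. Dividing by $1-r$ and letting $r\to1$ yields $P^*_{ii}\le d_i/C$. By \eqref{eq:psd},
\begin{equation}\label{eq:twosided}
-2m\log C-2m\le L_{\bA}(\bP^*)\le\sum_{i\sim j}\log\frac{\sqrt{d_id_j}}{C}=\sum_id_i\log d_i-2m\log C .
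\end{equation}

It remains to control $W:=L_{\bA}(\bP)+H[\bP]$. We have $W=2\sum_{i<j}(Y_{ij}-\EE Y_{ij})$, where the variables $Y_{ij}=A_{ij}\log P_{ij}+(1-A_{ij})\log(1-P_{ij})$ are independent. For $k\ge 2$ we have $x|\log x|^k\le(k/e)^k$ on $(0,1]$, so $\EE|Y_{ij}|^k\le2(k/e)^k\le k!$. Therefore, for $|\theta|<1$,
\[
\log\EE e^{\theta Y_{ij}}\le\EE e^{\theta Y_{ij}}-1\le\theta\,\EE Y_{ij}+\frac{\theta^2}{1-|\theta|}.
\]
Put $N=n(n-1)$ and $\theta=\eta/(2N+\eta)$. Markov's inequality for $e^{\pm\theta W/2}$ gives
\[
\PP\big[|W|\ge\eta\big]\le2\exp\Big(-\frac{\theta\eta}2+\frac{N\theta^2}{2(1-\theta)}\Big)=2\exp\Big(-\frac{\eta^2}{8N+4\eta}\Big).
\]
Combining this with \eqref{eq:twosided} completes the proof.
\end{proof}

\end{document}
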